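# The Value of Personalizing Financial Incentives in Behavioral Interventions: Sharp Bounds and Minimax Optimal Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral health programs often pay participants for meeting weekly goals, and much effort has gone into algorithms that personalize these payments under a budget. We determine how much such algorithms can gain. Our participants respond to averages of past payments, form habits, and may change arbitrarily over time. We prove that paying everyone the same amount per success achieves a fraction $1/(1+m)$ of the adherence achieved by a clairvoyant personalized policy. Here $m$ bounds the total effect of one success, and $m=1$ without habit. The bound holds at every horizon, and no adaptive or randomized policy has a better guarantee. When responses are stationary, paying a common amount for the first third of the program and nothing afterwards achieves $2/3$, up to lower-order terms. No predetermined schedule of bounded payments guarantees more.

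## 1 Introduction

Behavioral treatment of obesity works only while participants adhere to it. Paying them for meeting weekly goals improves adherence, but budgets are limited and people respond to money very differently. This has motivated policies that learn each participant's response and tailor payments to it.

Li et al. (2023) develop such a policy for weight loss. In simulation it matches a one-size-fits-all schedule on 20–60% of the budget. Their experiments also suggest that early payments help, and that withholding payments at random can help further. Their analysis is asymptotic and covers only deterministic policies. These findings raise the question that a sponsor must answer before building such a system: *how much can personalization, learning and randomization gain over a well-chosen simple schedule?*

In this paper we answer that question in the worst case, with matching upper and lower bounds. The difficulty is that payments have memory. Each one changes what the participant expects in later weeks, and the successes it induces may induce others. A policy that knows the participant can exploit both effects. We show that the resulting advantage is bounded by a constant that depends only on the strength of habit.

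### 1.1 Clinical setting

Our model is based on the weight loss arm of Log2Lose, the 24-week trial analyzed by Li et al. (2023). A participant who lost weight during a week received between \$0 and \$30. The amounts followed a common schedule that was not disclosed in advance. Participants were thus paid only after succeeding, and had to infer the worth of a success from what they had received before.

### 1.2 Related literature

#### 1.2.1 Personalized behavioral interventions

Aswani et al. (2019), Mintz et al. (2020), Baek et al. (2025) and Pulick et al. (2026) develop methods for personalizing interventions. Suen et al. (2022) optimize a common incentive schedule for heterogeneous patients. Dizon-Ross and Zucker (2025) measure the gain from personalized exercise incentives in a field experiment. Our bounds apply to all policies at once.

#### 1.2.2 Simple versus personalized payments

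In large budgeted procurement markets, the single-rate mechanism of Singer (2010) achieves half of the full-information optimum, and the best truthful ratio is $1-1/e$ (Anari et al. 2014). Agents there see their offer and have no memory. We show that with memory the ratio $1/2$ survives, the improvement to $1-1/e$ does not, and habit lowers the ratio to exactly $1/(1+m)$. Our accounting resembles the prophet inequality of Samuel-Cahn (1984). Elmachtoub et al. (2021) and Hssaine et al. (2025) bound the value of personalizing a price and a reward threshold, respectively. Our benchmark personalizes an entire dynamic policy.

#### 1.2.3 Incentives for agents who average

Guruganesh et al. (2024) show that "free-fall" contracts, which pay for a while and then stop, are optimal against one known mean-based learner with binary outcomes. They raise the cases of hidden types and of several agents. Agrawal and Tang (2024) obtain a related markdown structure in pricing. Our one-third rule has the free-fall shape. What is new is that a single stopping time serves every cohort under a shared budget, with an optimal ratio.

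### 1.3 Contributions

1. We show that flat payments achieve a fraction $1/(1+m)$ of the clairvoyant optimum, with no error term. We also give the exact trade-off between this ratio and the budget.
2. We prove a matching impossibility result against all adaptive policies, including the Bayes-optimal one. It follows that the worst-case value of personalization is exactly $1+m$.
3. For stationary participants, we show that the corresponding value is $3/2$ and identify a schedule that attains it.

## 2 Participant behavioral model

### 2.1 Participants

There are $N$ participants and $T$ weeks. For a given participant, let $Y_t\in\{0,1\}$ indicate success in week $t$. After a success she is paid $r_t\in[0,\bar r]$. Her *type* is a sequence of functions $P_t(y,r)$, giving the probability of success in week $t$ after outcomes $y\in\{0,1\}^{t-1}$ and received payments $r$. Thus $Y_t=\mathbf 1\{U_t\le P_t\}$, where the $U_t$ are uniform and independent across weeks and participants. We write $P_t(y,p)$ when every past payment equals $p$. Types are drawn independently from known priors, which may be degenerate.

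Let $n$ be her number of successes and $G$ her total payment. Her outcome is
$$V=\min\{n,n_0\},$$
for a target $n_0\in\{1,\dots,T\}$. The choice $n_0=T$ gives total adherence. A smaller target gives the analogue of the hinge objective of Li et al. (2023).

**Assumption 1.** For every $p\in(0,\bar r]$, if $\sum_{s=j}^{t-1}y_s(r_s-p)\le0$ for all $j<t$, then $P_t(y,r)\le P_t(y,p)$.

In words, suppose that for no $k$ do her last $k$ payments average more than $p$. Then she is no more motivated than if each payment had been $p$.

Next, let $W_t(y)$ be the expectation of $V$ when the process is continued from outcomes $y\in\{0,1\}^t$ and all past and future successes are paid $p$. The total effect of a success in week $t$ is $\Delta_t(y)=W_t(y,1)-W_t(y,0)$.

**Assumption 2.** There is $m\ge1$ such that $0\le\Delta_t(y)\le m$ for all $p$, all $t$, and all $y\in\{0,1\}^{t-1}$ containing a success.

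We call $m$ the *habit multiplier*. It counts a success together with the later successes that it causes. Neither assumption requires smoothness, stationarity or a parametric form.

Both assumptions hold for motivational dynamics of the kind introduced by Li et al. (2023). Let internal and external motivation evolve as
$$\begin{aligned}a_{1,t+1}&=\gamma_1(a_{1,t}-a_{1,b})+a_{1,b}+k_1Y_t,\\ a_{2,t+1}&=\gamma_2(a_{2,t}-a_{2,b})+a_{2,b}+k_2r_tY_t,\end{aligned}$$
with nonnegative parameters and initial states, and $\gamma_1,\gamma_2<1$. Let the expected payment $\hat r_t$ equal some $x_0\ge 0$ before the first success. Afterwards, let it be an average of the payments received, with weights that may depend on $y$ but never favor an older payment over a newer one. The arithmetic mean, moving windows and normalized exponential weights all qualify.

**Proposition 1.** *Let $P_t=F_t(a_{1,t},\,a_{2,t}\hat r_t)$, where each $F_t$ is nondecreasing in both arguments. Then Assumption 1 holds. If $k_1=k_2=0$, Assumption 2 holds with $m=1$. If each $F_t$ is $L$-Lipschitz in each argument and*
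$$\kappa=L\Big(\frac{k_1}{1-\gamma_1}+\frac{k_2\bar r^2}{1-\gamma_2}\Big)<1,$$
*then it holds with $m=1/(1-\kappa)$.*

The proof, in Appendix A.1, uses summation by parts and a monotone coupling.

This is a reduced form of their model. Weight and caloric preference enter only as exogenous variation in $F_t$, and we omit the separate incentive for calorie recording. We also follow their verbal definition of $\hat r_t$ as an arithmetic mean. Their displayed recursion uses the week number in place of the success count. That variant favors older payments and is not covered.

### 2.2 Incentive policies

The *value* of a policy is the sum of $\mathbb EV$ over participants, and its *cost* is the sum of $\mathbb EG$. We compare three classes, each of which may randomize.

- A *clairvoyant* policy knows all types and observes all histories.
- An *adaptive* policy knows only the priors and observes all histories.
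- A *schedule* is a sequence $r_1,\dots,r_T$ fixed in advance and common to all participants. If it is random, participants may receive separate draws from the same law.

Write $\mathrm{OPT}(B)\ge\mathrm{ADP}(B)\ge\mathrm{SCH}(B)$ for the suprema of their values at cost at most $B>0$.

Each rule below has one parameter, a payment level chosen to exhaust the budget. Setting it requires only the cohort's aggregate cost at each level. If that cost jumps past the budget, we use a lottery between two arbitrarily close levels (Lemma 1).

## 3 Flat payments and the value of personalization

The *flat rule* at level $p$ pays $p$ for each of a participant's first $n_0$ successes. Let $\mathrm{FLAT}(B)$ be the supremum of its value at cost at most $B$.

**Theorem 1.** *Let $m\ge1$ and $\rho>0$.*

*(a) Under Assumptions 1 and 2, for every horizon, target, cohort and budget,*
$$\mathrm{FLAT}(\rho B)\ \ge\ \frac{\rho}{\rho+m}\,\mathrm{OPT}(B).$$

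*(b) For every $N$ and $\varepsilon>0$, there are a horizon $T=n_0$, a common prior satisfying both assumptions, and a budget $B$ such that*
$$\mathrm{ADP}(\rho B)\ \le\ \Big(\frac{\rho}{\rho+m}+\varepsilon\Big)\mathrm{OPT}(B).$$
*These participants respond to payments only through their arithmetic mean.*

The proofs are in Appendices A.2 and A.3. For (a), call a week *hot* if some trailing average of payments exceeds $p$. A policy can outperform the flat rule only in hot weeks, and it gains at most $m$ per success in such a week. A maximal inequality shows that spending $G$ produces at most $G/p$ of these successes, however the money is timed.

For (b), we build participants whose timing reveals almost nothing, so that any policy behaves like a fixed list of payments indexed by the success count. The running minimum of the list's averages is nearly constant on most scales. On those scales the list does no better than a flat payment. The construction needs a very long horizon, whereas (a) holds for every $T$.

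**Corollary 1.** *For total adherence, the supremum of $\mathrm{ADP}(B)/\mathrm{SCH}(B)$ over instances satisfying Assumptions 1 and 2 is exactly $1+m$.*

*Proof.* The flat rule is a schedule when $n_0=T$, so (a) gives the upper bound. For the lower bound, take a large cohort of known types whose proportions approximate the finitely supported prior in (b). Then $\mathrm{ADP}=\mathrm{OPT}$. The per-capita value and cost of a schedule are bounded linear functions of the proportions, so the estimates of Appendix A.3 carry over. ∎

A budget that must hold with probability one changes little. Run a flat rule of cost $B$ and stop paying when the money runs out. The total outcome is at least the smaller of its unstopped value and $\lfloor B/p\rfloor$. The unstopped total has mean $B/p$ and variance at most $Nn_0^2/4$, so the loss is at most $1+n_0\sqrt N/4$.

## 4 Stationary participants and the one-third rule

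Call a participant *stationary* if $P_t=F(\hat r_t)$, where $F$ is any nondecreasing function and $\hat r_t$ is the arithmetic mean of her payments. Before the first success, $\hat r_t$ equals a common advertised amount $x_0\le\bar r$. Different participants may have unrelated functions $F$.

Let $T$ be a multiple of three. The *one-third rule* at level $R$ pays $R$ for each success in the first $T/3$ weeks, up to $\lceil n_0/3\rceil$ successes, and pays nothing afterwards. Let $\mathrm{THIRD}(B)$ be the supremum of its value at cost at most $B$.

**Theorem 2.**

*(a) Suppose that participants are stationary and that $B$ is at most the cost of the one-third rule at level $x_0$. Then*
$$\mathrm{THIRD}(B)\ \ge\ \tfrac23\,\mathrm{OPT}(B)-3\sqrt{N\,\mathrm{OPT}(B)}-3N.$$

*(b) For every $\varepsilon>0$ and $\bar r>x_0>0$, there is such an instance with $n_0=T$, $N\le\varepsilon\,\mathrm{OPT}(B)$, and*
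$$\mathrm{SCH}(B)\le\big(\tfrac23+\varepsilon\big)\mathrm{OPT}(B).$$

The error terms are of lower order when the optimum per participant is large. In that regime $2/3$ is the best possible constant. At $T=24$, Theorem 1 is the informative bound.

The proofs are in Appendices A.4 and A.5. To see where one third comes from, take $R=1$. Suppose that some policy spends $g$ on a participant and obtains $g+z$ successes. This shows that she succeeds at an average rate of at least $z/T$ while her expectation falls from $1$ to $g/(g+z)$. The rule therefore collects at least about $z/3$ paid successes. It then follows the same fall until either time runs out or the fall is complete. This yields about
$$Z\ \ge\ \min\Big\{\frac{2z}3,\frac{z^2}{3g}\Big\}\ \ge\ \frac{2z-g}3$$
unpaid successes. Hence $g+z\le\frac32(g+Z)$, and summing over the cohort gives (a).

The guarantee also survives fading habit of any strength, including strengths that Proposition 1 excludes.

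**Proposition 2.** *Let $P_t=F(\hat r_t,h_t)$, where $\hat r_t$ is the arithmetic mean, $h_1\in[0,1]$, and $h_{t+1}=\gamma h_t+(1-\gamma)Y_t$ with $\gamma\in(0,1)$. Suppose that $F\ge\underline F>0$, and that $F$ is nondecreasing and $L$-Lipschitz in each argument. If $B$ is at most the cost of the one-third rule at level $\bar r$, then*
$$\mathrm{THIRD}(B)\ge\tfrac23\,\mathrm{OPT}(B)-CN\sqrt T,$$
*where $C$ depends only on $\gamma,\underline F,L$ and $\bar r$.*

The proof is in Appendix A.6. Habit equilibrates much faster than a running mean moves, so it only changes the effective response curve. We do not claim that $2/3$ is sharp within this class.

## 5 Managerial insights

1. *The gain from personalization can be bounded before a model is fitted.* At equal cost, personalization adds at most $m$ times the value of the flat rule. If a share $b$ of that value would arise without payments, the treatment effect rises by a factor of at most $1+m/(1-b)$.

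2. *Early payment improves the guarantee for stationary participants.* Random intermittent payments may help a particular cohort. They cannot improve the worst-case guarantees of the two rules above.

3. *The outcome measure matters.* No constant bound holds if the outcome is the number of participants who reach the target. Let $x_0=\bar r=1$ and $n_0=B=T\ge2$. Take one participant with $F(x)=\mathbf 1\{x\ge1\}$ and $N-1$ with $F\equiv1/2$. Paying only the first brings her to the target. A schedule does so only by paying $1$ in each of the first $T-1$ weeks, which it can afford with probability at most $4/N$. It therefore brings at most $4/N+N2^{-T}$ participants to the target in expectation.

## 6 Conclusion

For adherence, the worst-case value of personalizing financial incentives is $1+m$ in general and $3/2$ for stationary participants with many successes. The optimal guarantees come from rules with one parameter that need no individual estimates. Natural next steps are to incorporate physical weight dynamics and to measure how close real cohorts come to these bounds.

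## Appendix A Proofs of results in the text

### A.1 Proof of Proposition 1

Weights that are nondecreasing in recency are nonnegative combinations of indicators of trailing windows. The premise of Assumption 1 therefore gives $\sum_s\gamma_2^{t-1-s}y_s(r_s-p)\le0$, and also $\hat r_t\le p$ when $y\ne0$. So $a_{2,t}\hat r_t$ is at most its value under flat payments. Since $a_{1,t}$ does not depend on payments, Assumption 1 holds.

For Assumption 2, continue the histories $(y,1)$ and $(y,0)$ with common uniforms. Since $y\neq0$, both have $\hat r=p$ from then on. By monotonicity the first succeeds whenever the second does, so $\Delta_t\ge0$.

Let $d_j$ be the probability that they disagree in week $t+j$, with $d_0=1$. If $k_1=k_2=0$, then $d_j=0$ for $j\ge1$. In the Lipschitz case,
$$d_j\le\sum_{i<j}L\big(k_1\gamma_1^{j-i-1}+k_2p^2\gamma_2^{j-i-1}\big)d_i\qquad(j\ge1).$$
Summing gives $\sum_j d_j\le1+\kappa\sum_j d_j$. Hence $\Delta_t\le\sum_jd_j\le1/(1-\kappa)$. ∎

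### A.2 Proof of Theorem 1(a)

**Lemma 1.** *Consider rules indexed by $p\in(0,\bar p]$, with values $v(p)$ and costs $c(p)\le pNT$. Let $0<B\le c(\bar p)$. Suppose that, for constants $X$ and $a,b\ge0$,*
$$X\le a\,v(p)+b\,(B-c(p))/p\quad\text{for all }p.$$
*Then $X$ is at most $a$ times the supremum of the values of two-level lotteries of cost $B$.*

*Proof.* Let $p_0=\inf\{p:c(p)\ge B\}>0$. Choose $p_1<p_0\le p_2$ arbitrarily close together, with $c(p_1)<B\le c(p_2)$, and mix them to have cost $B$. The average of $(B-c(p))/p$ is at most $B(1/p_1-1/p_2)$, which tends to zero. ∎

Fix a level $p$, a clairvoyant policy and a participant, and condition on the types. Call week $t$ hot if the premise of Assumption 1 fails.

*Step 1: counting hot successes.* We use the discrete rising sun argument (Riesz 1932). Let $r^{(k)}$ be the $k$th payment. Put $Q_0=0$ and $Q_k=(Q_{k-1}+r^{(k)}-p)^+$. Then $Q_k$ is the largest trailing sum of the terms $r^{(j)}-p$, so a week preceded by exactly $k$ successes is hot if and only if $Q_k>0$. Moreover,
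$$Q_k-Q_{k-1}\le r^{(k)}-p\,\mathbf 1\{Q_k>0\}.$$
Summing over $k$ shows that at most $G/p$ successes occur in hot weeks.

*Step 2: comparison with the flat rule.* We use the performance difference identity (Kakade and Langford 2002). Since $W_T=V$, telescoping along the policy's trajectory gives
$$\mathbb EV-W_0=\sum_t\mathbb E\big[\big(P_t(Y,r)-P_t(Y,p)\big)\Delta_t(Y)\big].$$
Before the first success no payment has been received, so the summand is zero. In any other week that is not hot, it is nonpositive. In a hot week it is at most $mP_t(Y,r)$. Whether a week is hot is determined before that week, so
$$\mathbb EV-W_0\le m\,\mathbb E\sum_tY_t\mathbf 1\{t\text{ hot}\}\le m\,\mathbb EG/p.$$

Payments after the $n_0$th success do not affect $V$, so $W_0$ is her value under the flat rule. Sum over participants and use $c(p)=p\,v(p)$:
$$\mathrm{OPT}(B)\le v(p)+\frac{mB}p=\Big(1+\frac m\rho\Big)v(p)+\frac m\rho\cdot\frac{\rho B-c(p)}p.$$
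If $\rho B\le c(\bar r)$, apply Lemma 1 with budget $\rho B$. Otherwise level $\bar r$ is affordable. No week is hot at that level, so $\mathrm{OPT}(B)\le v(\bar r)$. ∎

### A.3 Proof of Theorem 1(b)

We use the following known result, stated as Theorem 10 in the arXiv version of Jakobsen et al. (2016).

**Lemma 2.** *For every $\bar n$ and $\eta>0$, there are $T$ and random integers $1\le X_1<\dots<X_{\bar n}\le T$ with the following property. For any index sets $I,J$ of equal size, the subsequences $X_I$ and $X_J$ are within $\eta$ in total variation.*

Scale money so that $\bar r=1$. Fix a large integer $H$, and put
$$\theta=\Big(\frac m{\rho+m}\Big)^2,\quad M=\lceil m\rceil,\quad w_i=H^i,\quad n_i=1+(M+1)w_i\qquad(0\le i\le H).$$
Let $\zeta=1/\sum_{i=1}^Hw_i^{-1}$. Apply Lemma 2 with $\bar n=n_H$ and $\eta=\zeta/(\bar n2^{\bar n})$.

*The prior.* Draw a scale $i\in\{1,\dots,H\}$ with probability $\zeta/w_i$, and independently draw $X$. The participant can succeed only in weeks $X_1,\dots,X_{n_i}$, which we call stages. They occur in the following order.

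- At the entry stage she always succeeds.
- At main stage $j=1,\dots,w_i$, she succeeds if and only if she has succeeded before and her mean payment is at least $\min\{1,\theta w_i/j\}$.
- Finally there are $M$ echo stages for each main stage. At each of them she succeeds with probability $(m-1)/M$ if that main stage was a success, and fails otherwise.

Assumption 1 is immediate. Under flat payments and after a first success, $\Delta_t=m$ at main stages and $\Delta_t=1$ elsewhere. So Assumption 2 holds.

*The clairvoyant policy.* Pay as much as possible until the total reaches $\theta w_i$. After $j$ successes the mean payment is $\min\{1,\theta w_i/j\}$, so every main stage succeeds. With $B=N\zeta H\theta$, this gives
$$\mathrm{OPT}(B)\ge N\zeta Hm.\tag{1}$$

*Step 1: payment lists.* Suppose that the $k$th success is paid $r^{(k)}$, for a fixed list. Put
$$a_i=\min_{1\le k\le n_i}\frac{r^{(1)}+\dots+r^{(k)}}k,\qquad\text{so that}\quad 1\ge a_0\ge\dots\ge a_H\ge0.$$
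Consider scale $i$, and write $a=a_{i-1}$. For some $k\le n_{i-1}$, the mean payment after $k$ successes is $a$. If $a<1$, success $k+1$ can occur at main stage $j$ only if $j\ge\theta w_i/a$. Counting echoes, we get
$$\mathbb En\le m\big[n_{i-1}+1+w_i(1-\theta/a)^+\big],$$
where the last term is zero if $a=0$.

We always have $G\ge a_in$ and $(1-a)(1-\theta/a)^+\le(1-\sqrt\theta)^2$. Hence, also when $a=1$,
$$\begin{aligned}\mathbb E(n-G)&\le(1-a)\mathbb En+(a-a_i)n_i\\&\le m\big[n_{i-1}+1+w_i(1-\sqrt\theta)^2\big]+(a_{i-1}-a_i)n_i.\end{aligned}$$
Now average over $i$, using $n_{i-1}+1\le(M+3)w_i/H$ and $n_i\le(M+2)w_i$. The last terms telescope, giving
$$\mathbb E(n-G)\le\zeta\big[Hm(1-\sqrt\theta)^2+C_m\big],\qquad C_m=m(M+3)+M+2.\tag{2}$$

*Step 2: adaptive policies.* Fix a participant. Condition on the policy's randomness, and on the types and uniforms of all other participants. Her $k$th payment is then a deterministic function $\pi(t_1,\dots,t_k)$ of her success times. Condition also on her scale and on one independent coin for each echo stage. A payment list now determines her set of successful stages. Whether that set equals $I$ depends only on the first $|I|$ payments.

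For $|I|=k$, define $\varphi_I(t_1,\dots,t_k)$ as follows. Form the list $r^{(j)}=\pi(t_1,\dots,t_j)$. Let $\varphi_I=k-\sum_{j\le k}r^{(j)}$ if this list produces the set $I$, and $\varphi_I=0$ otherwise. Then $0\le\varphi_I\le\bar n$.

By induction over stages, the list formed from $X_I$ produces $I$ exactly when $I$ is her actual set of successful stages. Therefore $n-G=\sum_I\varphi_I(X_I)$. By Lemma 2,
$$\mathbb E(n-G)\le\mathbb E\sum_I\varphi_I(X_1,\dots,X_{|I|})+\zeta.$$
The last sum is $n-G$ under the single list $r^{(j)}=\pi(X_1,\dots,X_j)$. That list is independent of her scale and coins, so (2) applies after we average over them.

Adding back the cost, and using $m(1-\sqrt\theta)^2+\rho\theta=m\rho/(\rho+m)$, we obtain
$$\mathrm{ADP}(\rho B)\le N\zeta\Big[H\frac{m\rho}{\rho+m}+C_m+1\Big].$$
Compare this with (1) and let $H\to\infty$. ∎

### A.4 Proof of Theorem 2(a)

Fix a level $R\le x_0$ and scale money so that $R=1$. Condition on the types and fix a participant. Put $S=T/3$, $\mu=1/F\in[1,\infty]$, and
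$$\Psi(w)=\int_0^w\mu\Big(\frac1{1+s}\Big)\,ds.$$
The integrand is nondecreasing. So $\Psi$ is convex and $\Psi(w)/w$ is nondecreasing.

*Step 1: the benchmark.* Let $V^*$ and $G^*$ be her outcome and payment under a clairvoyant policy. Put $g^*=G^*+1$ and $z^*=(V^*-g^*)^+$.

For $0<s\le z^*$, let $j=\lceil G^*+s\rceil\le V^*-1$. Success $j+1$ occurs at an expected payment of at most $G^*/j\le g^*/(g^*+s)$. Each $j$ arises from a set of values $s$ of length at most one. Therefore
$$g^*\Psi(z^*/g^*)=\int_0^{z^*}\mu\Big(\frac{g^*}{g^*+s}\Big)ds\ \le\sum_{t:\,Y_t=1}\mu(\hat r_t).\tag{3}$$
The right side has expectation at most $T$. Put $g=\mathbb Eg^*$, $z=\mathbb Ez^*\le n_0$ and $w=z/g$. Jensen's inequality, under the measure weighted by $g^*$, gives
$$g\Psi(w)\le T.\tag{4}$$
Let $A=\min\{2z/3,\,wz/3\}$. Since $z^2/g\ge2z-g$, we have $A\ge(2z-g)/3$. Thus
$$\tfrac23\mathbb EV^*\le\tfrac23(g+z)\le g+A=\mathbb EG^*+1+A.\tag{5}$$

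Under the one-third rule, let $K$ and $Z$ be her numbers of paid and unpaid successes. We show next that
$$\mathbb E(V-K)\ge A-3\sqrt z-2.\tag{6}$$
We may assume $z>0$. Put $q=w/\Psi(w)$. By (4), $F(1)\ge q\ge z/T$.

*Step 2: the paid phase.* Her expected payment is at least $1$ throughout this phase. So $K$ stochastically dominates $\min\{K',z/3\}$, where $K'\sim\mathrm{Bin}(S,z/T)$. Put $J=\lfloor\min\{2z/3,wK\}\rfloor$. Then
$$J\ge A\min\{1,3K/z\}-1.\tag{7}$$
Since $\mathbb E(z/3-K')^+\le\frac12\sqrt{z/3}$ and $A\le2z/3$, we get $\mathbb EJ\ge A-\sqrt{z/3}-1$. Also $n_0-K\ge\lfloor2n_0/3\rfloor\ge J$, so $V-K\ge\min\{Z,J\}$.

*Step 3: the unpaid phase.* Condition on the paid phase and suppose that $J\ge1$, so $K\ge 1$. At least $2S$ weeks remain. The waiting times for unpaid successes are independent and geometric, with nondecreasing means $u_j=\mu(K/(K+j-1))$. Since $J/K\le w$,
$$\sum_{j\le J}u_j\le K\Psi(J/K)\le J/q\le2S.\tag{8}$$

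For $1\le d<J$, put $b=\max\{u_{J-d},1/q\}$. The sum of the first $J-d$ waiting times has mean at most $J/q-db$. Indeed, if $u_{J-d}\ge1/q$, drop the last $d$ terms from (8). Otherwise each of the first $J-d$ means is below $1/q$. The variance of this sum is at most $bJ/q\le Jb^2$.

Chebyshev's inequality now gives $\mathbb P(Z<J-d)\le J/d^2$. Hence
$$\mathbb E(J-Z)^+\le1+\sum_{d\ge1}\min\{1,J/d^2\}\le1+2\sqrt{2z/3}.$$
Together with Step 2, this proves (6).

*Step 4: the cohort.* Combine (5) and (6), restore the unit of money, and sum over participants. Using $z\le\mathbb EV^*$ and the concavity of the square root,
$$\tfrac23\mathrm{OPT}(B)-3\sqrt{N\,\mathrm{OPT}(B)}-3N\le v(R)+\frac{B-c(R)}R,$$
where $v$ and $c$ are the value and cost of the one-third rule. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 2(b)

Scale money so that $x_0=1$. Fix a small $\delta>0$ with $\theta:=1+3\delta\le\bar r$. Let $f$ be a large fourth power, and let $T$ be a multiple of $3f$ that is sufficiently large given $f$. Constants in $O(\cdot)$ depend only on $\delta$ and $\bar r$. The budget is $B=f$, and the cohort is as follows.

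| Type | Number | Response $F(x)$ |
|---|---|---|
| 1 | $1$ | $f/T$ for all $x$ |
| 2 | $1$ | $0$ for $x<1/2$; $\ f/T$ on $[1/2,\theta)$; $\ 1$ for $x\ge\theta$ |
| 3 | $f^{3/4}$ | $0$ for $x<1$; $\ \sqrt f/T$ on $[1,1+\delta)$; $\ 1$ for $x\ge1+\delta$ |

The one-third rule at level $1$ costs at least $f^{5/4}/3\ge B$, so the hypothesis of (a) holds. Call week $t$ a *tick* if $U_t\le f/T$ for types 1 and 2, or $U_t\le\sqrt f/T$ for type 3. Call it *fast* if $F(\hat r_t)=1$. Every success occurs at a tick or in a fast week.

*The clairvoyant policy.* Pay type 2 the amount $\theta$ for her first $k=\lfloor f/\theta\rfloor$ successes, and pay nothing else. Her first tick is followed by $k$ fast weeks. She then succeeds at every tick until her count exceeds $2\theta k\ge2f-2\theta$. Except with probability $e^{-f}+O(f^2/T)$, she has at least $\min\{2f-2\theta,\ k+\#\text{ticks}\}$ successes. Adding type 1 gives
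$$\mathrm{OPT}(B)\ge(2+1/\theta)f-O(\sqrt f).\tag{9}$$

Write $\Pi_i=n-G$ for a participant of type $i$. We claim that every deterministic schedule satisfies
$$\mathbb E\Pi_1+\mathbb E\Pi_2+f^{3/4}\,\mathbb E\Pi_3\le f+O(f^{7/8}).\tag{10}$$
Averaging over random schedules and adding the cost then gives $\mathrm{SCH}(B)\le2f+O(f^{7/8})$. Together with (9) and $N=f^{3/4}+2$, this proves the theorem.

We begin with two crude bounds. First, $\Pi_3\le1$, because type 3 succeeds only at an expected payment of at least $1$. Second, $\Pi_2\le1+\#\text{ticks}$, because $n-G\le1$ at type 2's last fast success and all later successes are ticks. We may assume that the left side of (10) is nonnegative. Since $\mathbb E\Pi_1\le f$, this gives $\mathbb E\Pi_3\ge-3f^{1/4}$.

*Step 1: type 3 rules out long stretches of high pay.* Let $\ell(t)$ be the largest $j\in\{0,\dots,T-t+1\}$ such that
$$\sum_{s=t}^{t+i-1}(r_s-1-\delta)\ge0\quad\text{for all }i\le j.$$
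Suppose that a type 3 participant first succeeds in week $t$. This has probability $\nu_t=(\sqrt f/T)(1-\sqrt f/T)^{t-1}$. Let $k$ be the last success count at which her mean payment is at least $1+\delta$, or zero if there is none. Then $k\ge\ell(t)$ and $G\ge(1+\delta)k$. All successes after the $(k+1)$th are ticks later than $t$.

Her conditional mean of $\Pi_3$ is therefore at most $\min\{1,\ 1+\sqrt f-\delta\ell(t)\}$. It follows that
$$\sum_t\nu_t\big(\delta\ell(t)-\sqrt f\big)^+\le4f^{1/4}.\tag{11}$$
Put $t_1=Tf^{-3/4}$. For $t\le t_1$ we have $\nu_t\ge\sqrt f/(2T)$, so
$$\frac fT\sum_{t\le t_1}\ell(t)\le\frac{9f^{3/4}}\delta.\tag{12}$$

For all $t$ we have $\nu_t\ge e^{-2\sqrt f}\sqrt f/T$. So (11) also gives $\sum_t\ell(t)\le C_fT$, with $C_f$ independent of $T$. We deduce that
$$\sum_{s\le t}(r_s-\theta)\le-\delta t\qquad\text{for all }t\ge t_1.\tag{13}$$
Indeed, let $\sigma_j=\sum_{s\le j}(r_s-1-\delta)$, and suppose that $\sigma_t>\delta t$. As $j$ runs from $0$ to $t$, the quantity $\min_{j\le i\le t}\sigma_i$ rises by more than $\delta t$, in steps of at most $\bar r$. A rise at $j$ implies $\ell(j)\ge t-j+1$. Thus $\sum_j\ell(j)\ge(\delta t_1/\bar r)^2/2$, which exceeds $C_fT$ for large $T$.

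*Step 2: type 2 has few fast weeks.* Let $Q$ be her running value of $G-\theta n$. A *spell* is a maximal run of fast weeks. It is triggered by a tick in a non-fast week $t$ that moves $Q$ from nonpositive to nonnegative. The spell lasts at most $\ell(t)$ weeks. Once complete, its fast weeks have lowered $Q$.

Let $\Lambda$ count the fast weeks in spells triggered by week $t_1$. By (12), $\mathbb E\Lambda=O(f^{3/4})$. Let $\mathcal E$ be the event that either

1. a tick falls in one of these $\Lambda$ weeks, or
2. $\sum_{\text{ticks }s\le t}(r_s-\theta)\ge0$ for some $t\ge t_1$.

The first event has probability at most $(f/T)\mathbb E\Lambda$. In the second, the sum has independent terms. Its mean is at most $-\delta ft/T$ by (13), and its variance is at most $\bar r^2ft/T$. Kolmogorov's inequality on the ranges $[2^it_1,2^{i+1}t_1]$ bounds the probability by $4\bar r^2/(\delta^2f^{1/4})$. So $\mathbb P(\mathcal E)=O(f^{-1/4})$.

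Outside $\mathcal E$, no spell is triggered after $t_1$. To see this, consider the first such trigger, in week $t$. Her expected payment has never been below $1/2$, since that state is absorbing. Her non-fast successes up to $t$ are therefore exactly the ticks. Earlier spells only lowered $Q$, so $Q<0$ after week $t$, a contradiction.

Let $\bar p=\sum_tr_t/T$. Type 2 always satisfies $n\le2G+1$. Outside $\mathcal E$ we therefore have
$$\Pi_2\le G+1\le\sum_{\text{ticks }s}r_s+\bar r\Lambda+1.$$
On $\mathcal E$, use $\Pi_2\le1+\#\text{ticks}$ and the Cauchy–Schwarz inequality. Together these give $\mathbb E\Pi_2\le f\bar p+O(f^{7/8})$. Since $\mathbb E\Pi_1=f(1-\bar p)$ and $\Pi_3\le1$, (10) follows. ∎

### A.6 Proof of Proposition 2

**Lemma 3.** *For each such participant there is a nonincreasing $\mu:[0,\bar r]\to[1,1/\underline F]$ such that, under every policy,*
$$D=\max_{t\le T}\Big|\sum_{s\le t}Y_s\mu(\hat r_s)-t\Big|\quad\text{satisfies}\quad\mathbb ED\le C\sqrt T.$$

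*Proof.* Freeze $\hat r=x$ and run two copies from different habits with common uniforms. After $j$ consecutive agreements, their habits differ by at most $\gamma^j$. They then agree again with probability at least $\max\{\underline F,1-L\gamma^j\}$.

The time $\sigma$ to the next disagreement thus satisfies $\mathbb P(\sigma=\infty)\ge c_0>0$ and $\mathbb P(\sigma=j+1)\le L\gamma^j$. So $\mathbb E[\lambda^\sigma;\sigma<\infty]\le1-c_0/2$ for some $\lambda>1$, uniformly in the starting states. By the strong Markov property, the copies disagree in week $t$ with probability at most $(2/c_0)\lambda^{-t}$.

Hence $q_t(x,h)=\mathbb P(Y_t=1\mid h_1=h)$ converges geometrically and uniformly to a limit $q(x)\ge\underline F$. The limit is nondecreasing in $x$, by monotone coupling. Put $\mu=1/q$ and
$$\chi(x,h)=\mu(x)\sum_{t\ge1}\big(q_t(x,h)-q(x)\big).$$
This function is bounded. Coupling until the first disagreement gives $|q_t(x,h)-q_t(x',h)|\le Lt|x-x'|$. Truncating at $t$ of order $\log T$ then gives
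$$|\chi(x,h)-\chi(x',h)|\le C\big(|x-x'|\log^2T+1/T\big).$$

By the definition of $\chi$, the terms
$$Y_t\mu(\hat r_t)-1+\chi(\hat r_t,h_{t+1})-\chi(\hat r_t,h_t)$$
are bounded martingale differences under every policy. The $k$th success moves $\hat r$ by at most $\bar r/k$, so the $\chi$ terms telescope up to $O(\log^3T)$. Doob's inequality completes the proof. ∎

We now repeat Appendix A.4 with this $\mu$, for any $R\le\bar r$. The right side of (3) has expectation at most $T+C\sqrt T$. Since $\mu\ge1$, replacing $z$ by $(z-C\sqrt T)^+$ restores (4) and changes (5) by $O(\sqrt T)$. Again we may assume $z>0$.

Under the rule, either $K\ge n_0/3$, or $K\mu(1)+1/\underline F\ge S-D$. Since $1\le\mu(1)\le T/z$, both cases give $K\ge z/3-D-1/\underline F$. By (7),
$$J\ge A-2D-2/\underline F-1.$$
All paid successes occur by week $S$, so the unpaid ones contribute at least $2S-2D$ to $\sum_tY_t\mu(\hat r_t)$. By (8) and $u_j\ge1$, this gives $Z\ge J-2D$. Hence $\mathbb E(V-K)\ge A-O(\sqrt T)$. Summing over participants and applying Lemma 1 proves the proposition. ∎
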